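\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}

\title[Limits to the sharpness of tail bounds]
{Limits to the sharpness of tail bounds for sums of geometric and exponential variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider upper tail bounds for sums of independent geometric or exponential variables that depend on the parameters only through their number, their minimum and $k$ further continuous statistics. In the worst case over all parameters and thresholds, the smallest fraction of the true exponent that such a bound can lose has exact order $k^{-1/2}e^{-\pi\sqrt{2k}}$. If the statistics are the first $k$ moments, the order is $k^{-2}$, and with the mean and variance the fraction is $0.417\ldots$. For the lower tail, no finite number of continuous statistics determines the exponent within a constant factor.
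\end{abstract}

\maketitle

\section{Introduction and notation}

Let $X$ be the sum of $n$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_1,\dots,p_n\in(0,1]$, not all equal to 1. Put $\mu:=\E X$ and $p_*:=\min_ip_i$. Janson \cite[Theorem 2.1]{Janson} proved that
\begin{equation}\label{janson}
\P(X\ge\lambda\mu)\le e^{-p_*\mu(\lambda-1-\ln\lambda)},\qquad\lambda\ge1,
\end{equation}
together with a refinement, a lower tail version and analogues for exponential variables. The bound is convenient because it replaces $n$ parameters by two numbers. This has a price. For fixed $\lambda>1$ the exponent is correct within a constant factor, but not uniformly in $\lambda$; see \cite[Remark 2.7 and Theorem 4.1]{Janson}. We ask how much of the loss can be recovered by \emph{any} bound that uses a fixed number of statistics of the parameters.

We write $w_i:=1/p_i-1$, $w:=(w_1,\dots,w_n)$ and $X=X_w$. Thus $w^*:=\max_iw_i=1/p_*-1>0$. A \emph{summary of size $k$}, where $k\ge1$, is a map $w\mapsto S(w)\in\R^k$ that is continuous on $[0,\infty)^n\setminus\{0\}$ for each $n$. (Without some regularity, one real number could encode all of $w$.) Given $S$, we write $w\sim w'$ if the two vectors have the same length, the same maximum and the same summary. The best bound on $\P(X_w\ge x)$ that depends only on $x$, $n$, $p_*$ and $S(w)$ is then $\sup_{w'\sim w}\P(X_{w'}\ge x)$.

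We define the \emph{efficiency} $\theta(S)$ as the supremum of all $\theta\in[0,1]$ for which there is a constant $A$ with
\begin{equation}\label{eff}
\P(X_{w'}\ge x)\le A\,\P(X_w\ge x)^\theta
\qquad\text{for all $w\sim w'$ and all $x\in\R$}.
\end{equation}
In words, $\theta(S)$ is the fraction of the true exponent that a bound based on $S$ can guarantee.

We find the efficiency of the first $k$ moments in Section~\ref{Smom}. It is $0$ for $k=1$, $0.5828\ldots$ for $k=2$, and $1-\Theta(k^{-2})$ in general. Other summaries do far better, but none has efficiency~1. Our main result, proved in Sections \ref{Slow} and \ref{Sup}, is that
\begin{equation}\label{main}
c\,k^{-1/2}e^{-\pi\sqrt{2k}}
\le\inf_{S\text{ of size }k}\bigl(1-\theta(S)\bigr)
\le C\,k^{-1/2}e^{-\pi\sqrt{2k}}.
\end{equation}
Here and below, $c$ and $C$ are positive absolute constants that may change between occurrences. Section~\ref{Sleft} shows that for the lower tail every summary has efficiency~0, and Section~\ref{Sexp} treats exponential variables.

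The earlier work known to us concerns particular statistics. Witt \cite{Witt} gave bounds in terms of $\mu$, $p_*$ and $\sum_ip_i^{-2}$; for sums of gamma variables, bounds using the variance are given in \cite[Theorem 2.57]{BDR}. Closest to our question is Hallman \cite{Hallman}, who identified the extremal gamma sums in a tail region, given a bound on the weights and either the mean or the variance. Li and Tkocz \cite{LT} replaced the prefactor in Janson's lower bound for exponential sums by an absolute constant. Jin, Li, Wang and Zhou \cite{JLWZ} gave asymptotically tight bounds for identically distributed summands.

Our tools come from approximation theory. Lower bounds for continuous information by the Borsuk--Ulam theorem are standard there \cite{DHM}, and the theorem was combined with Blaschke products by Fisher and Micchelli \cite{FM}. The rate in \eqref{main} has the same origin as the one in Newman's theorem \cite{Newman} on rational approximation of $|x|$.

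We collect some formulas. Let
\begin{equation}\label{K}
K_w(u):=-\sum_{i=1}^n\ln(1-uw_i),\qquad 0\le u<1/w^*,
\end{equation}
and $K_w(u):=\infty$ for $u\ge1/w^*$. Summing geometric series gives
\begin{equation}\label{mgf}
\ln\E e^{tX_w}=nt+K_w(e^t-1),\qquad t\ge0.
\end{equation}
The function
\begin{equation}\label{f}
f_y(v):=-\frac{\ln(1-yv)}{y}=\sum_{l\ge1}\frac{y^{l-1}v^l}{l},
\qquad y>0,\quad 0\le v<1/y,
\end{equation}
is increasing and convex in $y$. We shall twice use the identity
\begin{equation}\label{disc}
1-u\cos^2(\varphi/2)=\frac{|1-re^{i\varphi}|^2}{(1+r)^2},
\qquad u=\frac{4r}{(1+r)^2},\quad 0\le r\le1.
\end{equation}
Finally, let
\begin{equation}\label{g}
g(x):=\ln\coth\frac{|x|}2=2\sum_{l\ge1\text{ odd}}\frac{e^{-l|x|}}{l},
\qquad\text{so that}\quad\int_{\R}g=\frac{\pi^2}2 .
\end{equation}

\section{Reduction to generating functions}

Two lemmas translate \eqref{eff} into an inequality between $K_w$ and $K_{w'}$. The first rests on the known fact that Chernoff's bound has nearly the right exponent for every log-concave distribution; cf.\ \cite{BC}.

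\begin{lemma}\label{Lsuff}
Let $S$ be a summary and $0<\theta\le1$. If $K_{w'}(\theta u)\le\theta K_w(u)$ whenever $w\sim w'$ and $0<u<1/w^*$, then
\begin{equation}\label{suff}
\P(X_{w'}\ge x)\le\delta^{-1}\P(X_w\ge x)^{(1-\delta)\theta}
\end{equation}
for all $w\sim w'$, $x\in\R$ and $0<\delta<1$. In particular, $\theta(S)\ge\theta$.
\end{lemma}

\begin{proof}
We may assume that $x$ is an integer and that $\P(X_w\ge x)=e^{-H}$ with $H>0$. Convolution preserves log-concavity, so the sequence $\P(X_w\ge y)$, $y\in\mathbb Z$, is log-concave. Hence, for some $s$,
\[
\P(X_w\ge y)\le e^{-H-s(y-x)},\qquad y\in\mathbb Z .
\]
Letting $y\to-\infty$ shows that $s>0$, and so the inequality extends to all real $y$. Thus $X_w$ is stochastically dominated by $x+(E-H)/s$, where $E$ is standard exponential. With $t:=(1-\delta)s$ we get
\[
\E e^{t(X_w-x)}\le\delta^{-1}e^{-(1-\delta)H}.
\]
Since $e^{\theta t}-1\le\theta(e^t-1)$, the hypothesis and \eqref{mgf} give $\E e^{\theta tX_{w'}}\le(\E e^{tX_w})^\theta$. Markov's inequality now yields \eqref{suff}.
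\end{proof}

\begin{lemma}\label{Lnec}
Let $S$ be a summary and $0<\theta<\theta(S)$. Suppose that for infinitely many positive integers $N$ there are vectors $w^{(N)},\tilde w^{(N)}$ with entries in $[0,1]$ such that $Nw^{(N)}\sim N\tilde w^{(N)}$. Suppose also that $K_{w^{(N)}}/N\to K$ and $K_{\tilde w^{(N)}}/N\to\tilde K$ pointwise on $[0,1)$, with $K$ and $\tilde K$ continuous. Then
\[
\tilde K(\theta u)\le\theta K(u),\qquad 0\le u<1.
\]
\end{lemma}

\begin{proof}
Let \eqref{eff} hold with an exponent $\theta'>\theta$. For $w\sim w'$ and $0<e^t-1<1/w^*$, put $Z:=tX_{w'}-\ln\E e^{tX_w}$. By \eqref{eff} and Markov's inequality for $X_w$, we have $\P(Z\ge z)\le Ae^{-\theta'z}$ for every $z$. Therefore
\begin{equation}\label{nec}
K_{w'}(e^{\theta t}-1)-\theta K_w(e^t-1)=\ln\E e^{\theta Z}
\le\ln\Bigl(1+\frac{A\theta}{\theta'-\theta}\Bigr).
\end{equation}
Take $w=Nw^{(N)}$, $w'=N\tilde w^{(N)}$ and $t=u/N$, where $0<u<1$. The left side becomes
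\[
K_{\tilde w^{(N)}}\bigl(N(e^{\theta u/N}-1)\bigr)-\theta K_{w^{(N)}}\bigl(N(e^{u/N}-1)\bigr).
\]
Divide by $N$ and let $N\to\infty$. The result follows because monotone functions with a continuous pointwise limit converge locally uniformly.
\end{proof}

\section{Bounds using moments}\label{Smom}

We start with the most natural summary, $M_k(w):=(\E X_w^l)_{l=1}^k$. Let $\theta_k$ be the supremum of all $\theta\in(0,1)$ for which some real polynomial $Q$ of degree at most $k$ satisfies
\begin{equation}\label{sand}
-\theta^{-1}\ln(1-\theta v)\le Q(v)\le-\ln(1-v),\qquad 0<v<1,
\end{equation}
with $\theta_k:=0$ if there is no such $\theta$.

\begin{theorem}\label{Tmom}
For any $k\ge1$, $\theta(M_k)=\theta_k$.
\end{theorem}

\begin{proof}
Expanding \eqref{mgf} at $t=0$ shows that, for given $n$, the first $k$ moments and the power sums $\sum_iw_i^l$, $1\le l\le k$, determine each other. Hence, if \eqref{sand} holds, $w\sim w'$ and $0<u<1/w^*$, then
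\[
\theta^{-1}K_{w'}(\theta u)\le\sum_iQ(uw'_i)=\sum_iQ(uw_i)\le K_w(u).
\]
Lemma~\ref{Lsuff} gives $\theta(M_k)\ge\theta_k$.

Conversely, let $\theta_k<\theta<1$. Each $v$ in \eqref{sand} imposes a closed condition on the coefficients of $Q$, and any $k+1$ of these conditions define a compact set. Thus the conditions at finitely many points $v_1,\dots,v_m\in(0,1)$ are already inconsistent. By Farkas' lemma, there are $\alpha_j,\beta_j\ge0$ with
\begin{equation}\label{farkas}
\sum_j\alpha_jv_j^l=\sum_j\beta_jv_j^l\quad(0\le l\le k),
\qquad
\sum_j\beta_jf_\theta(v_j)>\sum_j\alpha_jf_1(v_j).
\end{equation}
Let $w^{(N)}$ contain $\lfloor N\alpha_j\rfloor$ copies, and $\tilde w^{(N)}$ contain $\lfloor N\beta_j\rfloor$ copies, of each $v_j$. Append to each vector a bounded positive number of entries $v^*:=\max_jv_j$, so that the lengths agree. The first $k$ power sums now differ by $O(1)$ as $N\to\infty$.

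To make them equal, fix $b\in(0,v^*)^k$ with distinct entries. The map $b\mapsto(\sum_ib_i^l)_{l=1}^k$ has nonzero Jacobian there. By the inverse function theorem there is an integer $L$, independent of $N$, such that the power sums agree after we append $L$ copies of $b$ to $w^{(N)}$ and $L$ copies of a suitable $b^{(N)}\in(0,v^*)^k$ to $\tilde w^{(N)}$.

Now $Nw^{(N)}\sim N\tilde w^{(N)}$, and the limits in Lemma~\ref{Lnec} are $K(u)=\sum_j\alpha_jf_1(uv_j)$ and $\tilde K(u)=\sum_j\beta_jf_1(uv_j)$. By \eqref{farkas}, $\tilde K(\theta u)>\theta K(u)$ for $u$ near 1. Hence $\theta\ge\theta(M_k)$.
\end{proof}

\begin{corollary}\label{Cmom}
We have $\theta(M_1)=0$, while $\theta(M_2)=0.5828\ldots$ is the positive root of $-\ln(1-\theta)=3\theta/2$. For any $k\ge1$,
\begin{equation}\label{cheb}
\tanh^2\frac{\ln(1+\sqrt2)}{k+1}\le1-\theta(M_k)\le\sin^2\frac{\pi}{2k}.
\end{equation}
\end{corollary}

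\begin{proof}
Condition \eqref{sand} forces $Q(0)=0$ and $Q'(0)=1$. Since $f_\theta(v)>v$, it follows that $\theta_1=0$. By \eqref{f}, the polynomial $v+av^2$ satisfies \eqref{sand} if and only if $f_\theta(1)-1\le a\le1/2$, which gives $\theta_2$.

For the second inequality in \eqref{cheb}, let $k\ge2$ and $\theta:=\cos^2(\pi/(2k))$. Put $H(v):=\frac12(1+T_k(2\theta v-1))$, where $T_k$ is the Chebyshev polynomial. Then $H(1)=0$, $H(1/\theta)=1$ and $0\le H\le1$ on $[0,1]$. Hence
\[
\frac{H(v)}{1-v}+\frac{1-H(v)}{1-\theta v}
\]
is a polynomial of degree at most $k-1$ that lies between $f_\theta'$ and $f_1'$ on $(0,1)$. Its integral from 0 satisfies \eqref{sand}.

For the first inequality, let $n:=k+1$. Let $w$ and $w'$ consist of the numbers $\cos^2(\pi j/(2n))$, $0\le j<2n$, with $j$ odd and $j$ even, respectively. (These are classical Chebyshev quadrature nodes.) Their first $k$ power sums agree, since the average of a trigonometric polynomial of degree less than $n$ over $n$ equally spaced points is its constant term. So \eqref{sand} implies
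\[
K_{w'}(\theta)\le\theta^{-1}K_{w'}(\theta)\le K_w(1).
\]
Write $\theta=\cosh^{-2}y=4r/(1+r)^2$, with $y>0$ and $r=e^{-2y}$. By \eqref{disc}, $K_w(1)=(n-1)\ln4$, and, using also $(1+r)^2\ge4r$,
\[
K_{w'}(\theta)=2n\ln(1+r)-2\ln(1-r^n)\ge n\ln4-\ln\bigl(4\sinh^2(ny)\bigr).
\]
Thus $\sinh(ny)\ge1$, that is, $ny\ge\ln(1+\sqrt2)$. Finally, $1-\theta=\tanh^2y$.
\end{proof}

In particular, no refinement of the upper tail bounds in \cite{Janson} and \cite{Witt} that uses only $n$, $p_*$, the mean and the variance can guarantee $59\%$ of the true exponent.

\section{A lower bound for arbitrary summaries}\label{Slow}

We next show that every summary loses something, however its statistics are chosen.

\begin{theorem}\label{Tlow}
For any $k\ge1$ and any summary $S$ of size $k$,
\[
1-\theta(S)\ge c\,k^{-1/2}e^{-\pi\sqrt{2k}}.
\]
\end{theorem}

We shall construct equivalent vectors whose entries have limiting densities that differ by a step function with few sign changes. The following lemma shows that the generating functions detect any such difference. Inequality \eqref{newman} in its proof is due to Newman \cite{Newman}.

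\begin{lemma}\label{Lstep}
Let $h:[0,\pi]\to\{-1,1\}$ be a step function with at most $q$ sign changes and $\int_0^\pi h=0$. Put
\begin{equation}\label{G}
G(r):=-\frac1\pi\int_0^\pi h(\varphi)\ln|1-re^{i\varphi}|^2\,d\varphi .
\end{equation}
If $0<\eps\le1/2$ and $|G(r)|\le3\eps/(1-r)$ for $0\le r<1$, then $\eps\ge c\,q^{-1/2}e^{-\pi\sqrt{2q}}$.
\end{lemma}

\begin{proof}
Extend $h$ to an even $2\pi$-periodic function, with Fourier series $\sum_{j\ge1}h_j\cos j\varphi$. Then $G(r)=\sum_jh_jr^j/j$, and this series extends $G$ analytically to the unit disc. Let $F(z):=zG'(z)=\sum_jh_jz^j$. The real part of $F$ is the Poisson integral of $h$. Hence $|\operatorname{Re}F|<1$, and the gradient estimate for harmonic functions gives $|F'(z)|\le2/(1-|z|)$. On $(-1,1)$, $F$ is real.

We first bound $F(r)$ for $1/2\le r<1$. Put $\delta:=(1-r)/2$. In the disc $|z-r|\le\delta$ we have $|F|\le3$ and $|z|\ge1/4$, so $|G'|\le12$. By Cauchy's estimates, the Taylor polynomial $P$ of degree $d$ of $G$ at $r$ satisfies $|G-P|\le12\delta2^{-d}$ on $[r-\delta/2,r+\delta/2]$. On this interval also $|G|\le3\eps/\delta$. Bernstein's inequality states that a polynomial of degree $d$ bounded by 1 on $[-1,1]$ has derivative at most $d$ in modulus at 0. With $d:=\lceil\log_2(1/\eps)\rceil$ it gives
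\begin{equation}\label{Fsmall}
|F(r)|\le|P'(r)|\le\frac{2d}\delta\Bigl(\frac{3\eps}\delta+12\delta2^{-d}\Bigr)
\le\frac{C\eps\ln(1/\eps)}{(1-r)^2}.
\end{equation}

Next, let the jumps of $h$ on the circle be $2\sigma_l$ at the points $\varphi_l$, where $\sigma_l=\pm1$. There are at most $q$ jumps of each sign. Integration by parts gives $h_j=\frac2{\pi ij}\sum_l\sigma_le^{-ij\varphi_l}$, and thus
\[
e^{i\pi F(z)/2}=\prod_l\bigl(1-ze^{-i\varphi_l}\bigr)^{-\sigma_l}.
\]
Hence $B:=\tan(\pi F/4)$ is a rational function of degree at most $q$. Since $|\operatorname{Re}F|<1$, with boundary values $\pm1$ away from the jumps, $|B|<1$ in the disc and $|B|=1$ on the circle. So $B$ is a Blaschke product with at most $q$ factors.

Substitute $r=\tanh(\tau/2)$, $\tau\in\R$. Each factor of $B$ then has modulus $|e^\tau-b|/|e^\tau+\bar b|$ for some $b$ with $\operatorname{Re}b>0$. Replacing $b$ by $|b|$ does not increase this quotient, so it is at least $e^{-g(\tau-\ln|b|)}$. By \eqref{g},
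\begin{equation}\label{newman}
\int_\R-\ln\bigl|B(\tanh(\tau/2))\bigr|\,d\tau\le\frac{q\pi^2}2 .
\end{equation}
The integrand is nonnegative. For $\tau\ge2$ we have $r\ge1/2$, $1-r\ge e^{-\tau}$ and $|B(r)|\le|F(r)|$. So by \eqref{Fsmall} the integrand is there at least $L-2(\tau-2)$, where $e^{-L}=C\eps\ln(1/\eps)$. If $L>0$, then \eqref{newman} yields $L^2/4\le q\pi^2/2$. In either case $L\le\pi\sqrt{2q}$, and thus
\begin{equation}\label{epslog}
\eps\ln(1/\eps)\ge ce^{-\pi\sqrt{2q}}.
\end{equation}
The left side is at most $\sqrt\eps$, so $\ln(1/\eps)\le C\sqrt q$. Inserting this in \eqref{epslog} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlow}]
We may assume that $\theta(S)>1/2$. Fix $\theta=1-\eps$ with $1/2<\theta<\theta(S)$.

We parametrize step functions as in Pinkus' proof \cite{Pinkus} of the Hobby--Rice theorem. For a unit vector $s\in\R^{k+2}$, divide $[0,\pi]$ into consecutive intervals of lengths $\pi s_1^2,\dots,\pi s_{k+2}^2$, and let $h_s$ equal the sign of $s_j$ on the $j$th interval. The map $s\mapsto h_s\in L^1$ is continuous and odd. Let $\nu_s$ be the probability measure on $[0,\pi]$ with density proportional to $2+h_s$, let $\varphi_j(s)$ be its $j/N$-quantile, with $\varphi_0(s)=0$, and put
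\[
w^{(N)}(s):=\bigl(\cos^2(\varphi_j(s)/2)\bigr)_{j=0}^{N-1}.
\]
This vector has maximum 1. It is continuous in $s$, since the density of $\nu_s$ is at least $1/(3\pi)$.

By the Borsuk--Ulam theorem, a continuous map from the unit sphere of $\R^{k+2}$ to $\R^{k+1}$ takes equal values at some pair of antipodal points. We apply this to $s\mapsto\bigl(\int h_s,\,S(Nw^{(N)}(s))\bigr)$, and find $s^{(N)}$ such that
\[
\int_0^\pi h_{s^{(N)}}=0,\qquad Nw^{(N)}(s^{(N)})\sim Nw^{(N)}(-s^{(N)}).
\]
Along a subsequence, $s^{(N)}\to s$. Then $h:=h_s$ has integral 0 and at most $k+1$ sign changes. The empirical distributions of the points $\varphi_j(\pm s^{(N)})$ converge weakly to $\nu_{\pm s}$, which has density $(2\pm h)/(2\pi)$. Consequently, for $0\le u<1$,
\[
\frac1NK_{w^{(N)}(\pm s^{(N)})}(u)\to K_\pm(u):=-\int\ln\bigl(1-u\cos^2(\varphi/2)\bigr)\,d\nu_{\pm s}(\varphi).
\]
With $r$ as in \eqref{disc} and $G$ as in \eqref{G}, we have $K_\pm(u)=K_0(u)\pm G(r)/2$, where $K_0(u)=2\ln(1+r)$ is the same integral for the uniform distribution.

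Lemma~\ref{Lnec}, applied in both directions, gives $K_\mp(u)\ge\theta^{-1}K_\pm(\theta u)$. Moreover, by the convexity of \eqref{f} in $y$,
\[
0\le f_u(v)-f_{\theta u}(v)\le\eps u\,\partial_uf_u(v)\le\frac{\eps v}{1-uv}.
\]
The density of $\nu_{\pm s}$ is at most $3/2$ times the uniform density. Hence, for $0<u<1$,
\begin{align*}
\pm G(r)=K_\pm(u)-K_\mp(u)
&\le u\int(f_u-f_{\theta u})\bigl(\cos^2(\varphi/2)\bigr)\,d\nu_{\pm s}(\varphi)\\
&\le\tfrac32\eps uK_0'(u)=\frac{3\eps r}{1-r}.
\end{align*}
Lemma~\ref{Lstep} with $q=k+1$ now gives $\eps\ge c\,k^{-1/2}e^{-\pi\sqrt{2k}}$, and we let $\theta$ increase to $\theta(S)$.
\end{proof}

\begin{remark}
The examples in Theorems \ref{Tmom} and \ref{Tlow} have $n=O(N)$. By \eqref{nec}, both theorems therefore remain true if the constant $A$ in \eqref{eff} is allowed to grow like $e^{o(n)}$. In particular, prefactors that are powers of $p_*\mu\le n$ make no difference. Note also that $p_*\to0$ in these examples; we make no claim about the optimal loss for a fixed value of $p_*$.
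\end{remark}

\section{A matching construction}\label{Sup}

Theorem~\ref{Tlow} is sharp up to the value of the constant.

\begin{theorem}\label{Tup}
For any $k\ge1$ there are continuous functions $\psi_1,\dots,\psi_k$ on $[0,1]$ such that the summary $S(w):=\bigl(\sum_i\psi_l(w_i/w^*)\bigr)_{l=1}^k$ satisfies
\[
1-\theta(S)\le C\,k^{-1/2}e^{-\pi\sqrt{2k}}.
\]
\end{theorem}

The summary will consist of $O(\sqrt k)$ power sums and of values of $K_w$ at points that cluster near $1/w^*$. The first lemma chooses the points. It modifies a construction of Ganelius \cite{Ganelius}; the logarithmic term in the density $\rho$ below accounts for the factor $k^{-1/2}$.

\begin{lemma}\label{Lnodes}
For any $D\ge3$ there are numbers $\zeta_1,\dots,\zeta_N\in(0,1]$, distinct except that $1$ occurs $m\le CD$ times, with
\begin{equation}\label{count}
N\le\frac2{\pi^2}(D^2-D\ln D)+CD,
\end{equation}
such that the functions
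\[
B(z):=\prod_{j=1}^N\frac{\zeta_j-z}{\zeta_j+z},\qquad
\Psi(\sigma):=2\sum_{j=1}^N\arctan\frac{\sqrt\sigma}{\zeta_j}
\]
satisfy, whenever $\zeta=e^{x-D}$ with $0\le x<D$,
\begin{align}
|B(\zeta)|&\le C(1+x)e^{-2x},\label{Bsmall}\\
\Psi'(\sigma)&\ge\frac{c(1+x)}{\sigma(1+\sigma)},\qquad\sigma\ge\zeta^2.\label{phase}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho(y):=2+\frac2{\pi^2}\bigl(2y-\ln(1+y)\bigr)$ for $y\ge0$, and $\rho(y):=0$ for $y<0$. On $[0,\infty)$, $\rho$ is increasing and of order $1+y$. Divide $[0,\infty)$ into consecutive intervals $J_1,J_2,\dots$ with $\int_{J_j}\rho=1$. Their lengths $\ell_j$ are at most $1/2$. Let $x_j:=\int_{J_j}y\rho(y)\,dy$. We claim that
\begin{equation}\label{pot}
\sum_{j\ge1}g(x-x_j)\ge2x-\ln(1+x)-C,\qquad x\ge0 .
\end{equation}
Since $\rho(y)\ge\rho(x)-2-|x-y|$ for all real $y$, \eqref{g} shows that $\int g(x-y)\rho(y)\,dy\ge\frac{\pi^2}2\rho(x)-C$. It thus suffices to prove $\sum_je_j\le C$, where
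\[
e_j:=\int_{J_j}g(x-y)\rho(y)\,dy-g(x-x_j).
\]
Let $d_j$ be the distance from $x$ to $J_j$, and let $\delta:=1/(1+x)$. If $d_j\le1$, then $\rho$ is of order $1/\delta$ on $J_j$, and $\ell_j$ is of order $\delta$.

At most $C$ intervals have $d_j\le\delta$. For these we use $g(y)=\ln(1/|y|)+O(1)$, valid for bounded $y$. As $|x-x_j|\le C\delta$, we obtain
\[
e_j\le C+\frac C\delta\int_{|y-x|\le\delta}\ln\frac{\delta}{|x-y|}\,dy\le C .
\]
For the other intervals we expand $y\mapsto g(x-y)$ about $x_j$. The linear term integrates to 0, and $g''(y)=\cosh y/\sinh^2y\le C/y^2$. Hence $e_j\le C\ell_j^2/d_j^2$. The terms with $\delta<d_j\le1$ sum to at most $C\sum_{i\ge1}i^{-2}$, and those with $d_j>1$ to at most $C\int_1^\infty y^{-2}\,dy$. This proves \eqref{pot}.

Let the $\zeta_j$ be the numbers $e^{x_j-D}$ with $x_j<D$, together with
\[
m:=\Bigl\lceil D+\sum_{x_j\ge D}e^{D-x_j}\Bigr\rceil
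\]
copies of 1. Since $[D+i,D+i+1]$ contains at most $C(D+i)$ points $x_j$, we have $m\le CD$. Then \eqref{count} follows from $N\le\int_0^D\rho+1+m$. The series in \eqref{g} shows that $g(x_j-x)\le e^{D-x_j}g(D-x)$ when $x<D\le x_j$. Thus
\[
-\ln|B(\zeta)|=\sum_{x_j<D}g(x-x_j)+m\,g(D-x)\ge\sum_{j\ge1}g(x-x_j),
\]
and \eqref{Bsmall} follows from \eqref{pot}.

Finally, write $\sqrt\sigma=e^{y-D}$ with $y\ge x$, and note that
\begin{equation}\label{Psi}
\sigma\Psi'(\sigma)=\sum_{j=1}^N\frac{\zeta_j\sqrt\sigma}{\zeta_j^2+\sigma}.
\end{equation}
If $y\le D-2$, then $[y,y+2]$ contains at least $2\rho(y)-2\ge\rho(x)$ of the intervals $J_j$, and each contributes at least $1/(2\cosh2)$ to \eqref{Psi}. If $y>D-2$, the copies of 1 contribute at least $e^{-2}D/(1+\sigma)$. In both cases \eqref{phase} holds.
\end{proof}

For $l=1,\dots,\lceil D\rceil+1$, choose $\eta_l\in(e^{-l-1},e^{-l})$ different from all $\zeta_j$. Let $V$ be the space of functions on $[0,1]$ spanned by
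\[
v,\ v^2,\ \dots,\ v^{m+1}\qquad\text{and}\qquad\ln\bigl(1-(1-b^2)v\bigr),
\]
where $b$ runs through the $\zeta_j<1$ and the $\eta_l$. Thus $\dim V\le N+D+3$.

\begin{lemma}\label{Lapprox}
For any $u\in(0,1-e^{-2D}]$ there is $\psi\in V$ with
\[
|\ln(1-uv)-\psi(v)|\le C_1e^{-2D}\frac{u^2v^2}{1-uv},\qquad0\le v\le1,
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $u=1-\zeta^2$ and $\zeta=e^{x-D}$, with $0\le x<D$. We may assume that $\zeta$ is none of the $\zeta_j$, since otherwise $\ln(1-uv)$ belongs to $V$. Choose $\eta$ among the $\eta_l$ with $e^{-3}\zeta\le\eta\le e^{-1}\zeta$.

Since $B(-z)=1/B(z)$, there is a real rational function $R$ with
\[
R(-z^2)=\tfrac12\bigl(B(z)+1/B(z)\bigr).
\]
It is bounded at infinity. Its poles are simple ones at $-\zeta_j^2$ for $\zeta_j<1$, and one of order $m$ at $-1$. Furthermore, $R(\sigma)=\cos\Psi(\sigma)$ for $\sigma\ge0$, and $|R(-\zeta^2)|\ge1/(2|B(\zeta)|)$. Define
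\[
W(\sigma):=\frac1{(\sigma+\zeta^2)(\sigma+\eta^2)(\sigma+1)^2},\qquad
\gamma:=\frac{(\eta^2-\zeta^2)u^2}{R(-\zeta^2)},
\]
so that $\gamma RW$ has residue 1 at $-\zeta^2$. By \eqref{Bsmall},
\begin{equation}\label{gamma}
|\gamma|\le2\zeta^2u^2|B(\zeta)|\le C(1+x)e^{-2D}u^2 .
\end{equation}
The residues of $\gamma RW$ sum to 0, because the function is $O(\sigma^{-4})$ at infinity. Put $v=1/(1+s)$ with $s\ge0$. (The case $v=0$ is trivial.) We have
\[
\int_s^\infty\Bigl(\frac1{\sigma+b^2}-\frac1{\sigma+1}\Bigr)d\sigma=-\ln\bigl(1-(1-b^2)v\bigr),
\qquad
\int_s^\infty\frac{d\sigma}{(\sigma+1)^{l+1}}=\frac{v^l}l .
\]
Integrating the partial fraction expansion therefore gives a function $\psi\in V$ with
\begin{equation}\label{err}
\ln(1-uv)-\psi(v)=-\gamma\int_s^\infty W(\sigma)\cos\Psi(\sigma)\,d\sigma .
\end{equation}

Both $W$ and $\Psi'$ are positive and decreasing on $(0,\infty)$; see \eqref{Psi}. The second mean value theorem, applied first to $W$ and then to $1/\Psi'$, shows that
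\[
\Bigl|\int_a^{a'}W\cos\Psi\Bigr|\le\frac{2W(a)}{\Psi'(a')},\qquad0\le a<a'.
\]
Let $s_i:=2^i(s+\zeta^2)$ for $i\ge0$. Split the integral in \eqref{err} at the points $a_0:=s$ and $a_i:=s_i$, $i\ge1$. For all $i\ge0$ we have $W(a_i)\le Cs_i^{-2}(1+s_i)^{-2}$, and \eqref{phase} applies at $a_{i+1}=2s_i$. Hence
\[
\Bigl|\int_s^\infty W\cos\Psi\Bigr|
\le\frac C{1+x}\sum_{i\ge0}\frac1{s_i(1+s_i)}
\le\frac{C}{(1+x)(s+\zeta^2)(s+1)}
=\frac C{1+x}\cdot\frac{v^2}{1-uv}.
\]
Together with \eqref{gamma} and \eqref{err}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tup}]
By increasing $C$ we may assume that $k$ is large. By \eqref{count}, there is an absolute constant $C_2$ with
\[
\dim V\le\frac2{\pi^2}\bigl(D-\tfrac12\ln D+C_2\bigr)^2 .
\]
Choose $D\ge3$ so that the right side equals $k$. Then $D$ is of order $\sqrt k$, and
\[
\eps:=4C_1e^{-2D}=4C_1e^{2C_2}D^{-1}e^{-\pi\sqrt{2k}}\le Ck^{-1/2}e^{-\pi\sqrt{2k}}<1 .
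\]
Let $\psi_1,\dots,\psi_k$ span $V$, and put $\theta:=(1-\eps)^2$.

Let $0<t<1$ and $u:=(1-\eps)t$. For $0\le v\le1$ and $\theta t\le y\le t$ we have $1-yv\le1-uv+\eps\le2(1-uv)$. So, by \eqref{f},
\[
\partial_yf_y(v)\ge\frac{v^2}{2(1-yv)}\ge\frac{v^2}{4(1-uv)}.
\]
Both $t-u$ and $u-\theta t$ are at least $\eps u$. Hence $f_t(v)-f_u(v)$ and $f_u(v)-f_{\theta t}(v)$ are both at least $C_1e^{-2D}uv^2/(1-uv)$. With $\psi$ from Lemma~\ref{Lapprox}, it follows that
\[
f_{\theta t}\le-\psi/u\le f_t\qquad\text{on $[0,1]$}.
\]
If $w\sim w'$, then $\sum_i\psi(w_i'/w^*)=\sum_i\psi(w_i/w^*)$, and therefore
\[
\sum_if_{\theta t}(w_i'/w^*)\le\sum_if_t(w_i/w^*).
\]
This says that $K_{w'}(\theta t/w^*)\le\theta K_w(t/w^*)$. Lemma~\ref{Lsuff} gives $\theta(S)\ge\theta\ge1-2\eps$.
\end{proof}

\section{The lower tail}\label{Sleft}

The estimate \eqref{janson} also holds for $\P(X\le\lambda\mu)$ when $\lambda\le1$ \cite[Theorem 3.1]{Janson}. On this side, however, no summary recovers a fixed fraction of the exponent, even if $\lambda$ is confined to a short interval.

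\begin{theorem}\label{Tleft}
For any summary $S$, any nonempty open interval $J\subset(0,1)$ and any $A\ge1$, there are $\lambda\in J$ and $w\sim w'$, with $\E X_w=\E X_{w'}=\mu$, such that
\begin{equation}\label{left}
\P(X_{w'}\le\lambda\mu)>A\,\P(X_w\le\lambda\mu)^{1/A}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $S$ have size $k$, and put $m:=k+2$. Choose $1=\lambda_0>\lambda_1>\dots>\lambda_{m+1}=0$ with $\lambda_1,\dots,\lambda_m\in J$, and let $3\delta$ be the smallest gap. For $s$ on the boundary of the cube $[-1,1]^m$, put $t_j:=\lambda_j+\delta s_j$, where $s_0=s_{m+1}:=0$. Let $R\ge2$ be a large integer. Let $w(s)$ consist of blocks numbered $0,\dots,m$, where block $j$ has $R^j$ entries equal to $(t_j-t_{j+1})R^{-j}$. The entries are positive and sum to 1. Put $Y_s:=\sum_iw_i(s)E_i$, with independent standard exponential variables $E_i$.

Suppose that $s_j=1$. The blocks numbered $j,\dots,m$ contribute to $Y_{\pm s}$ a sum with mean $\lambda_j\pm\delta$ and variance at most $R^{-j}$. Since $\E e^{-y(E_i-1)}\le e^{y^2/2}$ for $y\ge0$, Chernoff's bound gives
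\[
0<\P(Y_s\le\lambda_j)\le e^{-\delta^2R^j/2}.
\]
For $Y_{-s}$, Chebyshev's inequality shows that the same blocks contribute at most $\lambda_j-\delta/2$ with probability at least $1/2$, provided $R\ge8/\delta^2$. The remaining blocks have at most $2R^{j-1}$ entries. They contribute at most $\delta/2$ if all their $E_i$ are at most $\delta/2$. Hence
\[
\P(Y_{-s}\le\lambda_j)\ge\tfrac12(\delta/4)^{2R^{j-1}}.
\]
We can thus fix $R$, depending only on $A$ and $\delta$, such that
\begin{equation}\label{leftexp}
\P(Y_{-s}\le\lambda_j)>A\,\P(Y_s\le\lambda_j)^{1/A}>0\qquad\text{whenever }s_j=1 .
\end{equation}

For each $N$, apply the Borsuk--Ulam theorem to $s\mapsto\bigl(w(s)^*,S(Nw(s))\bigr)\in\R^{k+1}$. We obtain $s^{(N)}$ with $Nw(s^{(N)})\sim Nw(-s^{(N)})$, and both geometric sums have mean $\mu=n+N$, where $n$ is fixed. After changing signs and passing to a subsequence, $s^{(N)}\to s$ with $s_j=1$ for some $j$. Then $X_{Nw(\pm s^{(N)})}/\mu$ converges in distribution to $Y_{\pm s}$, which has a continuous distribution. So \eqref{leftexp} implies \eqref{left}, with $\lambda=\lambda_j$, for large $N$ in the subsequence.
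\end{proof}

\section{Exponential variables}\label{Sexp}

Finally, let $X_w:=\sum_{i=1}^nw_iE_i$, with independent standard exponential variables $E_i$. The summands have rates $1/w_i$, and $1/w^*$ is the smallest rate. (Zero weights are allowed, but none of our examples uses them.) Summaries and their efficiencies are defined as before.

\begin{theorem}
Theorems \ref{Tmom}, \ref{Tlow}, \ref{Tup} and \ref{Tleft} and Corollary~\ref{Cmom} hold also for sums of independent exponential variables. In particular, so does \eqref{main}.
\end{theorem}

\begin{proof}
Formula \eqref{mgf} is replaced by $\ln\E e^{tX_w}=K_w(t)$, so the first $k$ moments are again equivalent to the first $k$ power sums. The function $\P(X_w\ge y)$ is log-concave on $\R$, and the proof of Lemma~\ref{Lsuff} applies with $x$ real. In the proof of Lemma~\ref{Lnec}, the left side of \eqref{nec} becomes $K_{w'}(\theta t)-\theta K_w(t)$, and the same choice of $w$, $w'$ and $t$ gives the conclusion. Sections \ref{Smom}--\ref{Sup} use nothing else about the distribution of $X_w$. For Theorem~\ref{Tleft}, take $N=1$ in the last paragraph of its proof and use \eqref{leftexp} directly.
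\end{proof}

\end{document}
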